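# Convergence of Probabilistic Region-of-Attraction Estimates without Uniqueness of the Scenario Solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** A region of attraction can be estimated by fitting a polynomial to samples of a truncated Lyapunov function and choosing a sublevel set from a second sample. Cunis's convergence theorem says that such an estimate can be made accurate from the inside and from the outside at once. We give a short proof. It uses one elementary fact three times: within a finite-dimensional space, a function that is nonnegative at many random points is rarely negative. We prove this fact by counting the vertices of a polytope. The argument needs neither uniqueness of the fit nor the scenario theorem, and it covers arbitrary sampling distributions and any measurable choice of optimizer.

## I. Introduction

The region of attraction tells how far a system may be displaced from an equilibrium and still return to it. An estimate built from simulations can err in two ways: it may admit states that do not return, or reject states that do. Cunis [1] proposed a two-stage randomized estimator for a finite-horizon subset of this region. His main result [1, Theorem 2] states that both errors become small with high probability.

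The proof in [1] invokes a scenario theorem for convex programs [2] that requires a unique optimizer. Much of the work therefore goes into uniqueness, through a perturbation criterion for linear programs, Farkas' lemma, and the almost sure rank of multivariate Vandermonde matrices. The rank argument also uses that algebraic hypersurfaces have probability zero. Further estimates approximate each step of the flow and bound the distance between sublevel sets. We know of no other proof of the theorem.

In this paper, we show that all of these steps can be avoided. The only property of the optimizer that we use is that it satisfies two families of sampled inequalities. Apart from elementary probability, the proof relies on the Weierstrass approximation theorem and two textbook facts about polytopes.

Section II fixes the setting and discusses earlier work. Section III proves the sampling lemma. Section IV describes the estimator and proves inner accuracy, and Section V proves the convergence theorem.

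*Notation.* The vector $Z_q\{x\}\in\mathbb R^{n_q}$ lists the monomials in $x\in\mathbb R^n$ of degree at most $q$, including the constant. The cone of positive semidefinite $m\times m$ matrices is $\mathbb S_m^+$. We abbreviate $\{x\mid f(x)<c\}$ to $\{f<c\}$. The symbol $\operatorname P$ refers to the draw of the samples.

## II. Problem Statement

The dynamics are
$$
x_{k+1}=Ax_k+\phi(x_k),\qquad x_0=x\in\mathbb R^n, \tag{1}
$$
with $A\in\mathbb R^{n\times n}$ and $\phi:\mathbb R^n\to\mathbb R^n$.

**Assumption 1.** The origin is a locally asymptotically stable equilibrium of (1), and $\phi$ is Lipschitz continuous.

The region of attraction $\mathcal R_\infty$ consists of those $x$ for which $x_k\to0$. Finite simulations give access to a subset $\mathcal R_p$, defined in Section III-A.

### Objectives

We want to show that, for suitable sample sizes and degree, the estimator of [1] is likely to

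1. exclude most of the states sampled outside $\mathcal R_p$, and
2. include most of the states sampled in a subset that is arbitrarily close to $\mathcal R_p$ in Hausdorff distance.

### Related work

The estimator, the theorem, and the idea of comparing the sampled level with the true one are due to Cunis [1].

The substance of our sampling lemma is also known. De Farias and Van Roy [3] derived a guarantee for every solution of a sampled linear system from Vapnik–Chervonenkis theory. Our direct proof combines two existing ideas. One is the union bound over objects determined by few samples, as in Clarkson's work [4] and in sample compression [5]. The other is the passage to a convex hull by Carathéodory's theorem, as in Grammatico et al. [6, Theorems 1 and 2]. Pantazis, Fele, and Margellos [7] likewise use extreme points, to obtain a posteriori bounds for an entire feasible set.

Tebjou, Frehse, and Chamroukhi [8] also calibrate polynomial sublevel sets on a second sample. Approximating a nonnegative function through its square root is a standard device. Our contribution is the reduction of the convergence theorem to these elementary ingredients.

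## III. Mathematical Background

### A. Truncated Lyapunov Function

For a horizon $p\in\mathbb N$ and a level $c_p>0$, put
$$
V_p(x)=\sum_{k=0}^p\|x_k\|_2^2,\qquad \mathcal R_p=\{V_p<c_p\}.
$$
In [1], the horizon and level are chosen so that $\mathcal R_p\subset\mathcal R_\infty$. That choice plays no role here. We need only that $V_p$ is continuous and nonnegative and that $\mathcal R_p$ is bounded. These properties follow from continuity of $\phi$ and from $V_p(x)\ge\|x\|_2^2$.

### B. Sampled Inequalities

We use two standard facts about a nonempty bounded set in $\mathbb R^d$ defined by finitely many nonstrict linear inequalities. Each vertex is the unique solution of some $d$ of the inequalities taken as equalities. Each point is a convex combination of at most $d+1$ vertices (Carathéodory's theorem). Neither fact requires the set to have an interior.

**Lemma 1.** *For all $d\in\mathbb N$ and $\alpha\in(0,1)$ there is an integer $M(d,\alpha)$ with the following property. Let $f_1,\dots,f_d:\mathbb R^n\to\mathbb R$ be Borel functions, and draw $m\ge M(d,\alpha)$ independent samples $x^{(1)},\dots,x^{(m)}$ from a distribution $\pi$. Outside an event of probability less than $\alpha$, every $f\in\operatorname{span}\{f_1,\dots,f_d\}$ that is nonnegative at all samples satisfies $\pi\{f<0\}\le\alpha$.*

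*Proof.* Write $f_\theta=\sum_k\theta_kf_k$ and $\beta=\alpha/(d+1)$, and let $m\ge d$. Call $\theta$ *bad* if $\pi\{f_\theta<0\}>\beta$. By positive scaling, it suffices to consider coefficients in the polytope
$$
K=\{\theta\in[-1,1]^d\mid f_\theta(x^{(i)})\ge0,\ i=1,\dots,m\},
$$
which is defined by $m+2d$ inequalities.

Fix $d$ of these inequalities and condition on the at most $d$ samples they involve. Suppose that the corresponding equalities have a unique solution and that it is bad. This solution lies in $K$ with conditional probability at most $(1-\beta)^{m-d}$, since the other samples are independent of it. Hence $K$ has a bad vertex with probability at most
$$
\binom{m+2d}{d}(1-\beta)^{m-d}. \tag{2}
$$
This tends to zero as $m\to\infty$. Choose $M(d,\alpha)\ge d$ so that (2) is less than $\alpha$ for all $m\ge M(d,\alpha)$.

If no vertex is bad, write $\theta\in K$ as a convex combination of at most $d+1$ vertices $\theta'$. Wherever $f_\theta$ is negative, one of the $f_{\theta'}$ is negative too. Thus $\pi\{f_\theta<0\}\le(d+1)\beta=\alpha$. ∎

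### C. Probabilistic Set Approximations

**Definition 1** ([1, Definitions 3 and 4]). Let $X,\mathcal X\subset\mathbb R^n$ be Borel sets. Relative to a distribution $\pi$ on $\mathcal X$, we call $X$ an *$\epsilon$-accurate outer approximation* of $\mathcal X$ if $\pi(X)\ge1-\epsilon$. Relative to a distribution $\pi$ on the complement of $\mathcal X$, we call $X$ an *$\epsilon$-accurate inner approximation* if $\pi(X)\le\epsilon$.

## IV. Methodology

### A. Randomized Algorithm

Fix a compact set $\mathcal D\supsetneq\mathcal R_p$, a distribution $\mu$ on $\mathcal R_p$, and distributions $\hat\lambda,\lambda$ on $\mathcal D\setminus\mathcal R_p$. These are arbitrary Borel probability measures.

The first stage draws $N_1$ independent samples $\breve x^{(i)}$ from $\mu$ and $N_1$ independent samples $\hat x^{(i)}$ from $\hat\lambda$. The second stage, independently of the first, draws $N_2$ independent samples $\bar x^{(j)}$ from $\lambda$.

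**Problem 1** ([1, Problem 2]). Given $q$ and $N=(N_1,N_2)$, write $v_\Theta(x)=Z_q\{x\}^{\mathrm T}\Theta Z_q\{x\}$. Find $\Theta_N\in\mathbb S_{n_q}^+$ minimizing
$$
J(\Theta)=\max_{i\le N_1}\,\max\Big\{\big|v_\Theta(\breve x^{(i)})-V_p(\breve x^{(i)})\big|,\ c_p-v_\Theta(\hat x^{(i)})\Big\}.
$$
With $v_N=v_{\Theta_N}$, return
$$
R_{N,q}=\{v_N<c^N\},\qquad c^N=\min_{j\le N_2}v_N(\bar x^{(j)}).
$$

We allow $\Theta_N$ to be any minimizer that depends measurably on the first-stage samples. The Appendix checks that there is one. It need not be unique: if $\mu$ is the point mass at the origin and $q\geq1$, then $\kappa\|x\|_2^2$ is optimal for all large $\kappa$.

### B. Accuracy & Reliability

**Corollary 1.** *Let $\epsilon,\delta\in(0,1)$ and $N_2\ge M(2,\min\{\epsilon,\delta\})$. For all $N_1$ and $q$,*
$$
\operatorname P\{\lambda(R_{N,q})\le\epsilon\}>1-\delta .
$$

*Proof.* Condition on the first stage, so that $v_N$ is fixed. The function $v_N-c^N$ belongs to $\operatorname{span}\{1,v_N\}$, is nonnegative at every $\bar x^{(j)}$, and is negative exactly on $R_{N,q}$. Apply Lemma 1. ∎

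## V. Convergence Analysis

We now impose the remaining hypothesis of [1].

**Assumption 2.** Both stages use the same exterior distribution: $\hat\lambda=\lambda$.

**Theorem 1.** *For all $\epsilon_1,\epsilon_2,\delta_1,\delta_2\in(0,1)$ and $\nu>0$, one can choose $N_1,N_2,q\in\mathbb N$ and $\eta>0$ so that the set $\mathcal R^\nu=\{V_p<c_p-2\eta\}\subset\mathcal R_p$ and the estimate $R_{N,q}$ satisfy*
$$
\operatorname P\{\lambda(R_{N,q})\le\epsilon_2\}>1-\delta_2, \tag{3a}
$$
$$
\operatorname P\{\mu(R_{N,q}\cap\mathcal R^\nu)\ge1-\epsilon_1\}>1-\delta_1, \tag{3b}
$$
$$
\sup_{x\in\mathcal R_p}\ \inf_{y\in\mathcal R^\nu}\|x-y\|_2<\nu. \tag{3c}
$$

This contains [1, Theorem 2], since restricting the tolerances to $(0,1)$ loses nothing. Indeed, (3a) is its inner approximation claim and (3c) is its distance claim. On the event in (3b),
$$
\mu(R_{N,q}\mid\mathcal R^\nu)\ge\mu(R_{N,q}\cap\mathcal R^\nu)\ge1-\epsilon_1,
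$$
so $R_{N,q}$ is an $\epsilon_1$-accurate outer approximation of $\mathcal R^\nu$ for the sampling distribution conditioned on that set. The same event also makes $R_{N,q}$ an $\epsilon_1$-accurate outer approximation of $\mathcal R_p$ itself.

We first show that the fit obeys two inequalities at the samples. Lemma 1 then extends them to most other points.

### A. Accuracy of the Fit at the Samples

**Lemma 2.** *Let $\eta>0$. There is $q_0$ such that, for $q\ge q_0$, every $N_1$, and every draw of the samples,*
$$
v_N(\breve x^{(i)})\le V_p(\breve x^{(i)})+\eta,\qquad v_N(\hat x^{(i)})\ge c_p-\eta\qquad(i\le N_1). \tag{4}
$$

*Proof.* By the Weierstrass theorem, the continuous function $\sqrt{V_p}$ is a uniform limit of polynomials on the compact set $\mathcal D$. Hence some polynomial $s$ satisfies $|s^2-V_p|\le\eta$ on $\mathcal D$. For $q\ge q_0=\deg s$, write $s=\theta^{\mathrm T}Z_q$, so that $s^2=v_{\theta\theta^{\mathrm T}}$. As $V_p\ge c_p$ outside $\mathcal R_p$, we get $J(\Theta_N)\le J(\theta\theta^{\mathrm T})\le\eta$, which gives (4). ∎

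### B. Convergence of the Estimate

*Proof of Theorem 1.* Choose $N_2$ by Corollary 1. Then (3a) holds for all $N_1$ and $q$.

Since $\mathcal R_p$ is bounded, it has a finite subset $S$ that comes within $\nu/2$ of each of its points. The sets $\{V_p<c_p-2\eta\}$ increase to $\mathcal R_p$ as $\eta\downarrow0$. We can therefore fix $\eta>0$ with
$$
S\subset\mathcal R^\nu\qquad\text{and}\qquad\mu(\mathcal R^\nu)\ge1-\epsilon_1/2. \tag{5}
$$
The inclusion gives (3c).

For (3b), choose $q$ by Lemma 2 and take
$$
\alpha=\min\Big\{\frac{\epsilon_1}{2},\frac{\delta_1}{N_2+2}\Big\},\qquad N_1\ge M(n_{2q}+1,\alpha).
$$
The functions $V_p+\eta-v_N$ and $v_N-c_p+\eta$ lie in the span of $V_p$ and the monomials of degree at most $2q$. By (4), they are nonnegative at the samples $\breve x^{(i)}$ and $\hat x^{(i)}$, respectively. Two applications of Lemma 1 show that, except with probability less than $2\alpha$, the first stage yields
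$$
\mu\{v_N>V_p+\eta\}\le\alpha,\qquad\lambda\{v_N<c_p-\eta\}\le\alpha. \tag{6}
$$
Given such a first stage, a union bound over the $\bar x^{(j)}$ shows that $c^N<c_p-\eta$ has probability at most $N_2\alpha$. Thus (6) and $c^N\ge c_p-\eta$ hold together with probability greater than $1-(N_2+2)\alpha\ge1-\delta_1$.

On this event, every $x\in\mathcal R^\nu$ outside a set of $\mu$-measure at most $\alpha$ satisfies
$$
v_N(x)\le V_p(x)+\eta<c_p-\eta\le c^N,
$$
and so belongs to $R_{N,q}$. By (5), $\mu(R_{N,q}\cap\mathcal R^\nu)\ge1-\epsilon_1/2-\alpha\ge1-\epsilon_1$. ∎

**Remark 1.** The distributions affect the choice of parameters only through the second condition in (5). If that condition is dropped, the same proof gives $\mu(\mathcal R^\nu\setminus R_{N,q})\le\epsilon_1$ with probability greater than $1-\delta_1$, for parameters independent of $\mu$ and $\lambda$.

**Remark 2.** The theorem in [1] asserts no rate, and we have not optimized the sample sizes. For $d\ge2$, (2) gives $M(d,\alpha)=O(d^2\alpha^{-1}\log(d/\alpha))$, whereas the scenario bound for a unique optimizer is linear in $d$.

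For the second stage, nothing is lost. The proof of (3b) and (3c) works for every $N_2$, and (3a) holds as soon as $(1-\epsilon_2)^{N_2}<\delta_2$. To see this, fix the first stage and let $t$ be the least number with $\lambda\{v_N\le t\}\ge\epsilon_2$. Then $\lambda\{v_N<t\}\le\epsilon_2$, and $c^N>t$ has probability at most $(1-\epsilon_2)^{N_2}$. This classical order-statistic bound (compare [8]) covers the value of $N_2$ in [1, Lemma 3].

## VI. Conclusion

Convergence of the two-stage estimator does not depend on which optimizer the fitting problem returns. The square of a single polynomial bounds the optimal cost, and one sampling lemma yields both inner and outer accuracy. The dynamics enter only through $V_p$, so the proof applies to any nonempty bounded strict sublevel set of a continuous nonnegative function.

## Appendix

The definition of the estimator presupposes a measurable minimizer. For completeness, we verify that one always exists.

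Let $z_i=Z_q\{\breve x^{(i)}\}$, and let $Q$ be the orthogonal projector onto the span of these vectors. Then $\sum_iz_iz_i^{\mathrm T}\succeq\gamma Q$ for some $\gamma>0$. Along a minimizing sequence $\Theta_k$, the values $z_i^{\mathrm T}\Theta_kz_i$ are bounded, and hence so is the trace of $Q\Theta_kQ$. Pass to a subsequence along which $Q\Theta_kQ\to\Theta'\succeq0$, and set $\Theta=\Theta'+\kappa(I-Q)$ with $\kappa>0$.

At each first-stage sample whose monomial vector lies in the range of $Q$, we have $v_\Theta=\lim_kv_{\Theta_k}$. This includes every $\breve x^{(i)}$. At the remaining samples $\hat x^{(i)}$, we have $v_\Theta\ge c_p$ once $\kappa$ is large. Since $\inf J\ge0$, it follows that $J(\Theta)=\inf J$.

Finally, the minimizer of least Frobenius norm is measurable. It is the limit, as $k\to\infty$, of the unique minimizers of $J(\Theta)+\|\Theta\|_{\mathrm F}^2/k$ over $\mathbb S_{n_q}^+$, and these depend continuously on the samples.
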